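# On the Non-Identifiable Mixtures of Bradley–Terry–Luce Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of two Bradley–Terry–Luce (BTL) models on at least five items is known to be identifiable from pairwise comparisons outside a set of measure zero. We determine this set exactly, for all mixtures with at least 25 distinct pairs of scores. Apart from explicit degenerate families, identifiability fails precisely when all score pairs but one lie on a "bisector" of the remaining pair, a curve that is in general elliptic. This yields a rank test that certifies the identifiability of a given mixture. For $k$ components and sufficiently many items $n$, we prove that the non-identifiable set has codimension exactly $n-k-1$, and that its top-dimensional part comes from the ambiguity of a single item.

## 1 Introduction

Pairwise comparisons are often collected from users whose tastes differ. A mixture of BTL models describes such data by giving each type of user its own scores for the items. When votes are anonymous, only the average preference probabilities can be observed, and they need not determine the scores.

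Zhang, Zhang, Loh and Liang [1] proved that, for two types and at least five items, they do so outside a set of measure zero. Such a theorem does not say whether a particular mixture is identifiable. Nor does it cover structured populations, for instance those in which one type's scores are a given function of the other's, since these form null sets themselves. We therefore ask: *which* mixtures are the exceptions, and what is ambiguous about them?

### 1.1 Our results and contributions

View item $i$ as the point $(a_i,b_i)$ formed by its two scores.

**Theorem (Informal).** *A two-component mixture with at least 25 distinct points is non-identifiable in exactly three situations:*

1. *A component is constant, or the components are proportional or reciprocal.*
2. *The mixture is uniform, and the points lie nontrivially on a cross $\{a/b=r\}\cup\{ab=s\}$.*
3. *All points but one lie on an irreducible bisector of the remaining point.*

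The third family is the largest, and it requires no ties between scores. For example, in a uniform mixture, an item with scores $(1/2,3)$ cannot be distinguished from one with scores $(2,1/3)$ if all other items lie on the elliptic curve
$$9(b+1/b)=16(a+1/a)+10.$$

**Theorem (Informal).** *For $k$ components and $n$ large, the non-identifiable set has codimension $n-k-1$. Outside a subset of larger codimension, each of its members has an alternative that changes only one item.*

Our contributions are the following.

1. We give a framework that turns two mixtures with equal probabilities into a functional equation on an algebraic variety, and we solve that equation when it has at most four terms.
2. We classify the exceptions for two components, with known or unknown mixing probabilities, and find their codimension for any number of components. A six-component example shows that new kinds of exceptions eventually appear.

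### 1.2 Literature review and comparisons

**Mixtures of ranking models.** The closest work is [1], whose generic theorem is also the positive identifiability result for BTL mixtures reported in the recent survey [2]. Individual non-identifiable constructions appear in Oh and Shah [3], Chierichetti, Kumar and Tomkins [4], and Zhao and Xia [5]. The example from [4] reproduced in [1, Appendix A.1] has $a_ib_i=1$ for all $i$, so it has reciprocal components.

More is known for richer data. Uniform mixtures of two multinomial logits are always identifiable from slates of sizes two and three [4]. For other mixing probabilities, Tang [6] confines the exceptions to a hypersurface defined by resultants, using large slates. Mixtures of two distinct Plackett–Luce models on at least four items are identifiable from full rankings [7]. We know of no earlier description of the exceptional set for pairwise data.

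**Methods.** Our question is analogous to the classification of critical configurations in computer vision [8]. Cancellation of complex poles is an established tool for identifying $\tanh$ networks [9]. Here the arguments of $\tanh$ are logarithms of unknown algebraic functions, so different terms can share poles and a further argument is needed. The six-component example uses the classical self-stress of the complete graph on four points in the plane.

## 2 Background

**Notation.** We write $\mathbb R_+$ for the positive reals, $[w]$ for the unit mass at $w$, and
$$K(s,t)=\frac{s-t}{s+t},\qquad J(t)=\frac{t+1/t}{2}.$$
Thus $K(e^{u},e^{v})=\tanh\frac{u-v}{2}$ and $K(1/s,1/t)=-K(s,t)$.

### 2.1 The model and identifiability

A $k$-component mixture $\theta=(p,x)$ consists of positive probabilities $p_1,\dots,p_k$ with sum one and a score vector $x_i\in\mathbb R_+^k$ for each item $i\in\{1,\dots,n\}$. The probability $\eta_{ij}$ that $i$ beats $j$ is given by
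$$2\eta_{ij}-1=\sum_{l=1}^k p_lK(x_{il},x_{jl}).\tag{1}$$

Two mixtures are *equivalent* if they differ by rescaling and reordering components. An *alternative* to $\theta$ is an inequivalent $k$-component mixture with the same $\eta$. We call $\theta$ *identifiable* if it has no alternative. The distinct vectors among the $x_i$ are the *sites* of $\theta$. For $k=2$ we write $x_i=(a_i,b_i)$, with mixing probabilities $(p,1-p)$.

### 2.2 Bisectors

The *bisector* $\mathcal B_p(A,A')$ of distinct points $A,A'\in\mathbb R_+^k$ is the set of $y\in\mathbb R_+^k$ that fare equally well against both:
$$\sum_l p_l\,\big(K(y_l,A_l)-K(y_l,A'_l)\big)=0.\tag{2}$$

For $k=2$, write $A=(a_0e^{-\alpha},b_0e^{\beta})$ and $A'=(a_0e^{\alpha},b_0e^{-\beta})$. We have
$$K(a,a_0e^{-\alpha})-K(a,a_0e^{\alpha})=\frac{2\sinh\alpha}{J(a/a_0)+\cosh\alpha}.$$
So the bisector is empty unless $\alpha\beta>0$, and in that case its equation is
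$$J(b/b_0)=\kappa J(a/a_0)+\lambda,\qquad \kappa=\frac{(1-p)\sinh\beta}{p\sinh\alpha},\quad \lambda=\kappa\cosh\alpha-\cosh\beta.\tag{3}$$

If $p=1/2$ and $\alpha=\beta$, this is the cross $\{a/b=a_0/b_0\}\cup\{ab=a_0b_0\}$. Otherwise (3) is irreducible over $\mathbb C$. Indeed, a factorization gives a root $b\in\mathbb C(a)$ with no zeros or poles in $\mathbb C^*$. This root is a monomial, which forces $\kappa=1$ and $\lambda=0$, hence $\alpha=\beta$ and $p=1/2$. The curve has genus one unless $\lambda=\pm1\pm\kappa$.

## 3 A framework for equal comparison probabilities

Fix nonzero reals $c_1,\dots,c_m$. We say that $P_1,\dots,P_n\in\mathbb R_+^m$ form a *null configuration* if
$$\sum_{l=1}^m c_lK(P_{il},P_{jl})=0\quad\text{for all }i,j.\tag{4}$$
Mixtures $(p,x)$ and $(q,x')$ with equal probabilities give such a configuration, with $m=2k$, $c=(p,-q)$ and $P_i=(x_i,x_i')$. The results of this section are proved in Appendix A.

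### 3.1 From finite configurations to varieties

Let $\sigma(P)\in\mathbb C^{2^m}$ list the squarefree monomials in the coordinates of $P$, including $1$. The *hull* of the configuration is
$$M=\{P\in(\mathbb C^*)^m:\ \sigma(P)\in\operatorname{span}(\sigma(P_1),\dots,\sigma(P_n))\}.$$

**Lemma 3.1.** *The hull has at most $m!$ isolated points. Let $V\subseteq M$ be an irreducible variety containing one of the $P_i$, with coordinate functions $f_1,\dots,f_m$. Then, as rational functions,*
$$\sum_l c_lK(f_l(P),f_l(Q))=0\quad\text{on }V\times V,\tag{5}$$
$$\sum_l c_lK(f_l,P_{il})=0\quad\text{on }V,\text{ for every item }i.\tag{6}$$

Partition the nonconstant $f_l$ into *blocks*, placing two functions in the same block when they are algebraically dependent. If $V$ is a curve, there is one block.

**Lemma 3.2.** *(a) The terms of (5) in each block sum to zero. In particular, every block has at least two members.*

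*(b) Suppose $V$ is defined over an algebraically closed field $F\subseteq\mathbb C$. If the terms of (6) in a block sum to $h(f)$, where $f$ is a member of the block and $h\in\mathbb C(t)$, then every finite pole of $h$ lies in $F$.*

### 3.2 Equations with at most four terms

Call nonconstant functions $f,g$ *similar* if $f/g$ or $fg$ is constant.

**Theorem 3.3.** *Let $f_1,\dots,f_m$, with $m\le4$, be nonconstant rational functions on an irreducible complex curve, no two of them similar. Then the kernels $K(f_l(P),f_l(Q))$ are linearly independent over $\mathbb C$.*

**Corollary 3.4.** *Let $I$ be a similarity class inside a block with at most four members. Write $f_l=\gamma_lf^{\epsilon_l}$ for $l\in I$, with $\epsilon_l=\pm1$. Then*
$$\sum_{l\in I}c_l\epsilon_l=0.\tag{7}$$
*Suppose also that, for an item $i$, the terms of (6) indexed by $I$ have constant sum. Then that sum is zero, and the numbers $w_{il}=(P_{il}/\gamma_l)^{\epsilon_l}$ satisfy*
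$$\sum_{l\in I}c_l\epsilon_l\,[w_{il}]=0.\tag{8}$$
*If $|I|\le3$, these numbers are all equal.*

By (7), such a class has at least two members. A block with at most three members is therefore a single class.

## 4 Non-identifiable mixtures of BTL models

Table 1 summarizes the two-component case. Complete proofs are in Appendix B.

**Table 1: Summary of the exceptional families for $k=2$.**

| Family | What can be changed | Codimension |
|---|---|---|
| Line | the decomposition into components | $n-1$ |
| Cross | each item on one arm, independently | $n-1$ |
| Bisector | the items at one site | $n-3$ |

### 4.1 Two components: Unknown mixing probabilities

**Theorem 4.1.** *A two-component mixture with at least 25 sites is non-identifiable if and only if one of the following holds.*

1. ***Line.*** *One of $a_i$, $b_i$, $a_i/b_i$, $a_ib_i$ does not depend on $i$.*
2. ***Cross.*** *We have $p=1/2$, and there are $r,s>0$ such that every item satisfies $a_i/b_i=r$ or $a_ib_i=s$, with $a_i/b_i\ne r$ for at least two items.*
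3. ***Bisector.*** *There are a site $A$ and a point $A'\ne A$ such that $\mathcal B_p(A,A')$ is irreducible and contains all sites other than $A$.*

*If (1) fails, every alternative has the same mixing probabilities, up to order. If (1) and (2) both fail, every alternative is equivalent to one obtained by moving items between just two points.*

*Proof sketch.* Since $25>4!$, some item lies on a curve in the hull. Theorem 3.3 leaves a short list of possibilities for this curve, and (6) then constrains every other item. In the main case the two mixtures agree along the curve, so the curve lies on the bisector of each item that moves. An irreducible bisector can belong to two different pairs of points, but moves along different pairs turn out to be incompatible.

**Corollary 4.2.** *Suppose there are at least 25 sites and that, after any one site is deleted, the vectors $(1,a,1/a,b,1/b)$ of the remaining sites span $\mathbb R^5$. Then the mixture is identifiable.*

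Indeed, each family in Theorem 4.1 imposes a linear relation among these five functions at all sites but at most one.

### 4.2 Two components: Known mixing probabilities

Here alternatives are required to have the same mixing probabilities.

**Proposition 4.3.** *Let $p\ge1/2$ be known. A mixture with at least 25 sites is non-identifiable if and only if it belongs to the cross or bisector family, or $p=2/3$ and one of $a_i$, $a_ib_i$ does not depend on $i$.*

### 4.3 More components

Let $N_k$ be the set of non-identifiable mixtures, with unknown mixing probabilities. Let $S_k\subseteq N_k$ consist of those having an alternative that changes only the scores of one item. Both sets are semialgebraic. Their codimensions do not depend on whether the scores are normalized.

**Theorem 4.4.** *Let $k\ge2$ and $n\ge2k\cdot4^k$. Then*
$$\operatorname{codim}N_k=\operatorname{codim}S_k=n-k-1,\qquad \operatorname{codim}(N_k\setminus S_k)\ge n-k.$$

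*Proof sketch.* If the codimension is small, the hull contains a variety on which the $k$ true scores satisfy at most one independent equation. Counting then shows that every block has at most four members, so Theorem 3.3 applies for every $k$.

The remainder $N_k\setminus S_k$ can contain exceptions of a new kind.

**Proposition 4.5.** *For $k=6$ and every $n\ge28$, there is a mixture in $N_6\setminus S_6$ that has no ties in any component and no two proportional or reciprocal components.*

## 5 Conclusion and discussion

For two components and at least 25 sites, we have replaced generic identifiability by a necessary and sufficient condition. Outside the line family, the mixing probabilities are always determined.

We do not claim that the thresholds are sharp. Some threshold is needed in Theorem 4.1: with four items, seven normalized parameters face six probabilities, so almost every mixture is non-identifiable. For $k\ge3$ we have determined only the top-dimensional part of $N_k$. A natural next step is to decide whether Theorem 3.3 holds for any number of real functions on a real curve.

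---

# Supplementary Material

## A Supplementary material for Section 3

### A.1 Proof of Lemma 3.1

The hull is an open subset of a linear section of the Segre variety $(\mathbb P^1)^m$, which has degree $m!$. By Bézout's inequality [10, Example 12.3.1], a linear section of a projective variety of degree $d$ has at most $d$ irreducible components. This proves the first claim.

The polynomial
$$\prod_l(P_l+Q_l)\cdot\sum_l c_lK(P_l,Q_l)$$
has degree at most one in each variable, so it is a bilinear form in $\sigma(P)$ and $\sigma(Q)$. By (4) and bilinearity, it vanishes on $M\times M$. Since $V$ contains a positive point, no denominator in (5) or (6) vanishes identically, and we may divide. ∎

### A.2 Proof of Lemma 3.2

Fix a member $f$ of the block. Let $U\subseteq V$ be the set of smooth points where $df\ne0$ and $df\wedge dg\neq0$ for every nonconstant coordinate $g$ outside the block. This set is open and dense.

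Near a point of $U$, the level set of $f$ is a smooth hypersurface on which no such $g$ is constant. Hence the terms outside the block, in (6) or in (5) with $Q$ fixed, are holomorphic at a general point of that hypersurface. The sum of the terms in the block is therefore holomorphic there too.

(b) It follows that $h$ has no pole in $f(U)$. The complement of $f(U)$ in $\mathbb C$ is finite and defined over $F$, so it lies in $F$.

(a) The coordinates in the block map $V$ dominantly to an irreducible curve $C$. Their terms sum to the pullback of a rational function $R$ on $C\times C$ that vanishes on the diagonal.

Suppose $R\ne0$. For general $Q$, the function $R(\cdot,Q)$ is nonconstant, so it has a pole $P_0$ on the smooth completion of $C$. There $f_l(P_0)=-f_l(Q)$ for some $l$ in the block. As $Q$ is general, $P_0$ avoids any prescribed finite set. It is thus a smooth point of $C$ in the image of $U$, which contradicts the holomorphy shown above. ∎

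### A.3 Proof of Theorem 3.3

Suppose there is a relation. After discarding terms, all its coefficients $c_l$ are nonzero. On a small disc write $f_l=e^{2u_l}$, so that
$$\sum_lc_l\tanh(u_l(s)-u_l(t))=0.$$

**Step 1: three differential identities.** Differentiating in $s$ at $t=s$ gives $\sum c_lu_l'=0$, and hence $\sum c_l(u_l(s)-u_l(t))=0$. Subtract this from the relation, divide by $(s-t)^3$, and let $t\to s$. This gives $\sum c_l(u_l')^3=0$.

For general $s_0$, choose a point $Q$ on the curve with $f_1(Q)=-f_1(s_0)$ at which all $f_l$ are finite and nonzero. Let $L=\{l:f_l(Q)=-f_l(s_0)\}$. The function $K(f_l(s),f_l(Q))$ has a pole at $s_0$ exactly when $l\in L$, with residue $1/u_l'(s_0)$. Thus $\sum_{l\in L}c_l/u_l'(s_0)=0$. Some nonempty $L$ occurs for uncountably many $s_0$, and for that $L$ the equation holds identically.

With $X_l=c_lu_l'$, we have shown
$$\sum_lX_l=0,\qquad \sum_l\frac{X_l^3}{c_l^2}=0,\qquad\sum_{l\in L}\frac{c_l^2}{X_l}=0.\tag{9}$$

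**Step 2: contradiction.** Let $r$ be the dimension of the span of the $u_l'$. Then $1\le r\le m-1$.

*Case $r=1$.* We have $u_l=\lambda_lu+\text{const}$, where the $\lambda_l^2$ are nonzero and distinct. All odd Taylor coefficients of $\tanh$ are nonzero, so $\sum c_l\lambda_l^{2j+1}=0$ for every $j\ge0$. A Vandermonde determinant rules this out.

*Case $r=2$.* Write each $u_l'$ as a linear form $\ell_l$ in two basis functions. Their ratio is nonconstant, so $\sum c_l\ell_l^3=0$ as a binary cubic. The cubes of at most four pairwise nonproportional binary linear forms are independent. Hence $m=4$, and the forms split into two proportional pairs.

Say $\ell_2=\lambda\ell_1$. The linear and cubic identities give $c_1+c_2\lambda=0=c_1+c_2\lambda^3$. So $\lambda=\pm1$, and $f_1,f_2$ are similar, a contradiction.

*Case $r=3$.* Here $m=4$. The Zariski closure of the image of $(X_1:\dots:X_4)$ is an irreducible curve $\Gamma$ in the plane $\sum X_l=0$, and $\Gamma$ is not a line. This forces $|L|\ge3$. Let $v_{jh}$ be the projective point $e_j-e_h$. By the cubic equation in (9), $v_{jh}\in\Gamma$ implies $c_j^2=c_h^2$.

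If $L=\{1,2,3\}$, then $\Gamma$ is the conic
$$c_1^2X_2X_3+c_2^2X_1X_3+c_3^2X_1X_2=0,$$
which contains $v_{14},v_{24},v_{34}$.

If $|L|=4$, then $\Gamma$ is a component of the cubic $\sum_lc_l^2\prod_{j\ne l}X_j=0$. This cubic meets each line $X_l=0$ transversally, in the three points $v_{jh}$ with $j,h\ne l$. Since $\deg\Gamma\ge2$, at least two of the three lie on $\Gamma$. Each $v_{jh}$ lies on two of the four lines, so $\Gamma$ contains at least four of the six points.

In both cases the pairs $\{j,h\}$ with $v_{jh}\in\Gamma$ form a connected graph on four vertices. So all $c_l^2$ are equal, and on $\Gamma$,
$$0=\sum_lX_l^3=-3(X_1+X_2)(X_1+X_3)(X_2+X_3).$$
Thus $\Gamma$ is a line, a contradiction. ∎

### A.4 Proof of Corollary 3.4

The kernel of $\gamma_lf^{\epsilon_l}$ is $\epsilon_l$ times that of $f$. So (7) follows from Lemma 3.2(a) and Theorem 3.3, applied to the curve traced out by the block.

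The terms of (6) indexed by $I$ sum to $\sum_{l\in I}c_l\epsilon_lK(f,w_{il})$. As a function of $f$, the $l$th term has a single pole, at $-w_{il}$. The sum is constant only if the coefficients at each pole cancel. This is (8), and it makes the sum zero. Each value $w_{il}$ must then occur at least twice, which gives the last claim. ∎

## B Supplementary material for Section 4

### B.1 Proof of Theorem 4.1

Put $\rho=p/(1-p)$, $\mu_i=\frac12\log(a_ib_i)$ and $\delta_i=\frac12\log(a_i/b_i)$. For $p=1/2$, equation (1) becomes
$$2\eta_{ij}-1=\frac{\sinh(\mu_i-\mu_j)}{\cosh(\mu_i-\mu_j)+\cosh(\delta_i-\delta_j)}.\tag{10}$$
Rescaling translates $(\mu,\delta)$, and reordering changes the sign of $\delta$.

**Sufficiency.** If $a_i/b_i$ is constant, $p$ can be changed freely. For $0<t<1$, the components $(w,1/w)$ with probabilities $(\frac{1+t}2,\frac{1-t}2)$ give the same $\eta$ as $(w,\mathbf 1)$ with probabilities $(t,1-t)$. This covers the rest of the line family, except reciprocal components with $p=1/2$, which also belong to the cross family.

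For a cross, put $\bar\delta=\frac12\log r$. Choose one item with $\delta_i\ne\bar\delta$ and replace $\delta_i$ by $2\bar\delta-\delta_i$. By (10), $\eta$ is unchanged. An equivalence producing this change would have to be the reflection in $\bar\delta$. But a second item with $\delta_j\neq\bar\delta$ has stayed fixed.

For a bisector, move all items at $A$ to $A'$. This preserves $\eta$. An equivalence fixing the other sites is either the identity or, when $p=1/2$, a reflection preserving $\mu$. The latter would give $\alpha=\beta$, contrary to irreducibility.

**Necessity.** Let $(q,a',b')$ be an alternative, and set
$$P_i=(a_i,b_i,a_i',b_i'),\qquad c=(p,\,1-p,\,-q,\,-(1-q)).$$
At least 25 of the $P_i$ are distinct. By Lemma 3.1, one of them lies on an irreducible curve $V$ in the hull. Rescale so that this point is $(1,1,1,1)$. Every constant coordinate on $V$ then equals $1$, and similar coordinates are equal or reciprocal.

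By (7), the nonconstant coordinates form either one similarity class or two classes of size two. If there is one class, its terms in (6) have constant sum, so (8) holds for every item. The terms of the constant coordinates then sum to zero.

*Case 1: one class of size three.* Corollary 3.4 gives $P_{il}=w_i^{\epsilon_l}$ on the class, and $P_{il}=1$ for the remaining coordinate. So $\theta$ is in the line family.

*Case 2: one class of size two.* If the class has a coordinate from each mixture, reorder so that it is $\{1,3\}$. Then $q=p$ and $a_i'=a_i$, and the constant coordinates give $b_i'=b_i$. The mixtures are equivalent, which is excluded.

If the class is $\{1,2\}$, then $p=1/2$ and $a_ib_i=1$ for all $i$.

If it is $\{3,4\}$, then all $\eta_{ij}=1/2$, so $K(b_i,b_j)=-\rho K(a_i,a_j)$. Around a triangle of distinct sites, the three values of $K(a_i,a_j)$ are nonzero and satisfy
$$t_1+t_2+t_3+t_1t_2t_3=0.$$
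The numbers $-\rho t_1,-\rho t_2,-\rho t_3$ satisfy the same identity, so $\rho=1$. Again $p=1/2$ and $a_ib_i=1$. In both of these subcases $\theta$ belongs to the line family and to the cross family.

*Case 3: one class of size four.* Take $\epsilon_1=1$. If $\epsilon_2=1$, then (7) forces $\epsilon_3=\epsilon_4=1$, and (8) reads
$$p[a_i]+(1-p)[b_i]=q[a_i']+(1-q)[b_i'].$$
Either $a_i=b_i=a_i'=b_i'$ for all $i$, and $\theta$ is in the line family, or $q=p$ after reordering. If $\epsilon_2=-1$, then (7) gives, after reordering, $(\epsilon_3,\epsilon_4)=(1,-1)$ and $q=p$. Both remaining possibilities fall under Case 5.

*Case 4: the classes are $\{1,2\}$ and $\{3,4\}$.* By (7), $p=q=1/2$, and the coordinates are $(f,1/f,g,1/g)$ with $f,g$ not similar. Equation (6) reads
$$\frac{\sinh\mu_i}{\cosh\mu_i+J(e^{-\delta_i}f)}=\frac{\sinh\mu_i'}{\cosh\mu_i'+J(e^{-\delta_i'}g)}.$$
If $\mu_i\ne0$, then $\mu_i'\ne0$ and
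$$J(e^{-\delta_i'}g)+\cosh\mu_i'=\frac{\sinh\mu_i'}{\sinh\mu_i}\big(J(e^{-\delta_i}f)+\cosh\mu_i\big).\tag{11}$$

Suppose that items $i,j$ at different sites both have $\mu\neq0$. If $\delta_i\ne\delta_j$, their equations (11) put $f$ and $1/f$ in the span of $1,g,1/g$. Then $f$ is a unit of $\mathbb C[g,1/g]$ in this span, so it is similar to $g$. Hence $\delta_i=\delta_j$, and likewise $\delta_i'=\delta_j'$.

Now (10) gives $\mu_i'-\mu_i=\mu_j'-\mu_j=:\tau$. By (11), the ratio
$$\frac{\sinh(\mu+\tau)}{\sinh\mu}=\cosh\tau+\sinh\tau\coth\mu$$
takes the same value at $\mu_i\ne\mu_j$. So $\tau=0$. Then $J(e^{-\delta_i'}g)=J(e^{-\delta_i}f)$, which again makes $f,g$ similar.

Thus at most one site has $\mu\ne0$, and $\theta$ is in the cross family.

*Case 5: $q=p$, $f_3=f_1$ and $f_4=f_2$.* By (7), this also covers the remaining ways of forming two classes, after reordering. Regard $V$ as a curve through $(1,1)$ in the $(a,b)$-plane.

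Call an item *moved* if $x_i'\neq x_i$, and *fixed* otherwise. Some item is moved. For each moved item $i$, the bisector $\mathcal B_p(x_i,x_i')$ contains every fixed item. By (6), its complex curve (3) contains $V$.

*(a) One of these bisectors is reducible.* Then $p=1/2$, and $V$ is $\{a=b\}$ or $\{ab=1\}$. So all of the bisectors are reducible. Each moved item has $\mu_i'=\mu_i$ and bisector
$$\{\mu=\mu_i\}\cup\{\delta=\bar\delta_i\},\qquad\bar\delta_i=(\delta_i+\delta_i')/2.$$

If every item has $\mu=0$, then $\theta$ is in the cross family. Otherwise the $\bar\delta_i$ have a common value $\bar\delta$. This is clear when $V=\{a=b\}$. When $V=\{ab=1\}$, every moved item has $\mu_i=0$, so an item with $\mu\ne0$ is fixed and has $\delta=\bar\delta_i$ for every moved $i$.

Some fixed item $j$ has $\delta_j\ne\bar\delta$, since otherwise the alternative is the reflection of $\theta$ in $\bar\delta$. Therefore $\mu_i=\mu_j$ for every moved $i$. All items now lie on $\{\mu=\mu_j\}\cup\{\delta=\bar\delta\}$, and both $j$ and the moved items are off the second line. So $\theta$ is in the cross family.

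*(b) All of these bisectors are irreducible.* Their complex curves all equal $V$. Comparing coefficients in (3) shows that they share $a_0,b_0,\kappa,\lambda$. The parameters of each moved item satisfy
$$\sinh\beta_i=\rho\kappa\sinh\alpha_i,\qquad\cosh\beta_i=\kappa\cosh\alpha_i-\lambda.\tag{12}$$
Moving an item changes the signs of $\alpha_i$ and $\beta_i$. For two moved items $i,j$, this changes the sign of $2\eta_{ij}-1$. Hence $\eta_{ij}=1/2$, that is,
$$\tanh\frac{\beta_i-\beta_j}2=\rho\tanh\frac{\alpha_i-\alpha_j}2.\tag{13}$$

Suppose $\alpha_j\ne\pm\alpha_i$. The identity $\tanh\frac{s\mp t}2=\frac{\cosh s-\cosh t}{\sinh s\pm\sinh t}$ and (12) give
$$\tanh\frac{\beta_i\mp\beta_j}2=\rho^{-1}\tanh\frac{\alpha_i\mp\alpha_j}2.$$
Comparison with (13) gives $\rho=1$. The two choices of sign then give $\alpha_i=\beta_i$, contrary to irreducibility.

So, with $A=x_i$ and $A'=x_i'$, every moved item goes from $A$ to $A'$ or from $A'$ to $A$. If an item $j$ does the latter, then $\eta_{ij}=1/2$ says that $A'$ itself lies on $\mathcal B_p(A,A')$. Thus all sites other than $A$ lie on this bisector.

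The two final claims of the theorem follow from the case list. The mixing probabilities can differ only in cases that put $\theta$ in the line family. Every case other than 5(b) puts $\theta$ in the line or cross family. ∎

### B.2 Proof of Proposition 4.3

The alternatives constructed for crosses and bisectors preserve $p$. Taking $t=1/3$ in the construction for lines gives the exceptions at $p=2/3$.

Conversely, suppose $\{q,1-q\}=\{p,1-p\}$. Only two branches of B.1 did not lead to a cross or a bisector. In the branch $a_i=b_i=a_i'=b_i'$ of Case 3, the mixtures are now equivalent.

In Case 1, equation (7) shows that one mixture has reciprocal components, and that the nonconstant component of the other has probability $2p-1$. So $2p-1\in\{p,1-p\}$. This forces $p=2/3$, and the constant component is the one of probability $2/3$. ∎

### B.3 Proof of Theorem 4.4

We leave the scores unnormalized, so the parameter space has dimension $kn+k-1$. Put
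$$\operatorname{def}\theta=kn+k-1-\operatorname{trdeg}_{\mathbb Q}\mathbb Q(\theta).$$
By cell decomposition, the codimension of a semialgebraic set defined over $\mathbb Q$ is the minimum of $\operatorname{def}$ on that set.

We use the following count repeatedly. Suppose a field of transcendence degree at most $3k-1$ contains $p$ and the scores of one item, and every other $x_i$ has transcendence degree at most $k-1$ over it. Then
$$\operatorname{def}\theta\ge n-k-1.\tag{14}$$
If any one of these upper bounds is strict, then $\operatorname{def}\theta\ge n-k$.

**Step 1: the codimension of $S_k$.** If a single item can move from $A$ to $A'$, all other items satisfy (2). Applying (14) to $\mathbb Q(p,A,A')$ gives $\operatorname{codim}S_k\ge n-k-1$.

For the reverse inequality, choose distinct $p_l$, and choose $A,A'$ whose coordinate differences are nonzero and not all of one sign. The function $K(y_l,A_l)-K(y_l,A_l')$ has the sign of $A_l'-A_l$ and tends to zero at $0$ and $\infty$. It is invariant under the reflection $y_l\mapsto A_lA_l'/y_l$, and its only positive critical point is $\sqrt{A_lA_l'}$.

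So the bisector contains a point $y$ with no critical coordinate, together with the $k$ points obtained by reflecting one coordinate of $y$. Put items $2,\dots,n$ at these $k+1$ points, using each at least once. Near this configuration, the tuples $(p,A,A',x_2,\dots,x_n)$ with all $x_i\in\mathcal B_p(A,A')$ form a manifold of dimension $3k-1+(n-1)(k-1)$.

The derivative of (2) in $A_l'$ is $2p_ly_l/(y_l+A_l')^2$, and this changes when $y_l$ is reflected. The gradients in $A'$ at our $k+1$ points therefore span $\mathbb R^k$. Hence forgetting $A'$ is locally an immersion. Its image has codimension $n-k-1$, and it lies in $S_k$ because the $p_l$ are distinct.

It remains to show that *every $\theta\in N_k$ with $\operatorname{def}\theta\le n-k-1$ lies in $S_k$.* Fix such a $\theta$. No component is constant, and no two are proportional or reciprocal, since each of these conditions gives $\operatorname{def}\theta\ge n-1$.

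**Step 2: the case $k=2$.** Here $n\ge64$. Having at most 24 sites would give $\operatorname{def}\theta\ge2(n-24)>n-3$, so Theorem 4.1 applies. A line or cross gives $\operatorname{def}\theta\ge n-1$. A bisector with $j$ items at $A$ gives $\operatorname{def}\theta\ge n+j-4$. So $j=1$ and $\theta\in S_2$. In particular, $\operatorname{def}\ge n-3$ throughout $N_2$.

**Step 3: a large variety in the hull.** Let $k\ge3$, and fix an alternative $(q,x')$. At most $4^k$ of the $P_i$ suffice to define the hull. Let $F$ be the algebraic closure of the field generated by their coordinates and $p$.

If every $x_i$ had transcendence degree at most $k-2$ over $F$, we would have $\operatorname{def}\theta\ge2n-2k4^k\ge n$. So some $x_i$ has transcendence degree at least $k-1$ over $F$. Let $V$ be the smallest variety over $F$ containing the corresponding $P_i$. It is irreducible and lies in the hull.

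Write its coordinates as $f_1,\dots,f_k,g_1,\dots,g_k$. Then $\mathbb C(f_1,\dots,f_k)$ has transcendence degree at least $k-1$.

If a block is a pair $\{f_l,g_l\}$, then (7) gives $q_l=p_l$ and makes $g_l/f_l$ a positive constant. We always rescale the alternative so that this constant is $1$. Also, if representatives of the blocks are algebraically independent, then each block has constant sum in (6).

**Step 4: the three possible block structures.** We relabel components as needed.

*(a) The $f_l$ are nonconstant and lie in different blocks.* Each of these blocks needs a second member, so the blocks are the pairs $\{f_l,g_l\}$. Thus $q=p$, and $V$ lies in the $k$-dimensional torus $\{g=f\}$.

Some item $j$ is moved, and its equation (6) is nontrivial on that torus. Since $\dim V\ge k-1$, the variety $V$ is a component of the resulting hypersurface. It is therefore defined over $F_0=\overline{\mathbb Q(p,x_j,x_j')}$. Every fixed item lies on this hypersurface too.

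By (6), any other moved item $i$ changes in at least two coordinates. For each such coordinate $l$, the function $K(t,x_{il})-K(t,x_{il}')$ has a pole at $-x_{il}$. Lemma 3.2(b) gives $x_{il}\in F_0$. So $x_i$ has transcendence degree at most $k-2$ over $F_0$, and the strict form of (14) gives a contradiction. Hence only $j$ is moved, and $\theta\in S_k$.

*(b) The function $f_1$ is constant.* Then $f_2,\dots,f_k$ are algebraically independent, and their blocks use at least $k-1$ of the $g_l$. The remaining one, say $g_1$, is constant or belongs to one of these blocks. Each block has at most three members, so by Corollary 3.4 its sum in (6) is zero.

If $g_1$ is nonconstant, (6) reduces to $K(f_1,x_{i1})=0$, so a component of $\theta$ is constant. If $g_1$ is constant, then $q=p$, and $x_{il}'=x_{il}$ for $l\ge2$. Also $K(f_1,x_{i1})=K(g_1,x_{i1}')$, so the mixtures are equivalent. Both outcomes are excluded.

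*(c) The functions $f_1,f_2$ lie in one block.* Then $f_2,\dots,f_k$ are algebraically independent, and the blocks of $f_3,\dots,f_k$ use at least $k-2$ of the $g_l$.

Suppose first that every block contains some $f_l$, so that each block has constant sum in (6). If the block of $f_1$ has at most three members, Corollary 3.4 makes the first two components of $\theta$ proportional or reciprocal, which is excluded.

Otherwise that block has four members, and the other blocks are pairs with $q_l=p_l$ and $x_{il}'=x_{il}$. Cancelling these components and renormalizing leaves a non-identifiable two-component mixture. Step 2 gives $\operatorname{def}\theta\ge n-3\ge n-k$, a contradiction.

Finally, suppose some block contains no $f_l$. The blocks must then be $\{f_1,f_2\}$, $\{g_1,g_2\}$, and $\{f_l,g_l\}$ for $l\ge3$. By (7), $p_1=p_2$, $q=p$, and both $f_1f_2=\gamma$ and $g_1g_2$ are constant.

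Some item $j$ has $x_{j1}x_{j2}\ne\gamma$. Rescale the alternative so that $g_1g_2=1$ and $x_{j1}'=1$. Equation (6) for $j$ is nontrivial on the $k$-dimensional variety
$$\{f_1f_2=\gamma,\ \ g_1g_2=1,\ \ g_l=f_l\ (l\ge3)\}.$$
So $V$ is defined over $F_0=\overline{\mathbb Q(p,\gamma,x_j,x_j')}$, whose transcendence degree is at most $(k-2)+1+(2k-1)=3k-2$.

For any other item $i$, the first block contributes $p_1\big(K(f_1,x_{i1})-K(f_1,\gamma/x_{i2})\big)$ to (6). So either $x_{i1}x_{i2}=\gamma$, or $x_{i1}\in F_0$ by Lemma 3.2(b). The strict form of (14) again gives a contradiction. ∎

### B.4 Proof of Proposition 4.5

**Construction.** Choose four points $Z_h=(s_h,w_h)$ above the parabola $w=s^2$, with distinct $s_h$ and no three collinear. There are nonzero $\omega_h$ with $\sum\omega_h=0$ and $\sum\omega_hZ_h=0$.

The components are indexed by the six pairs $e=\{h,j\}$. The line $Z_hZ_j$ meets the parabola at two points, with first coordinates $\xi$ and $\zeta$. Write
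$$Z_h=\tau_h(\xi,\xi^2)+(1-\tau_h)(\zeta,\zeta^2),\qquad 0<\tau_h<1,$$
and similarly for $Z_j$. The numbers $\xi,\zeta,\tau_h,\tau_j$ depend on $e$. Order $h,j$ so that
$$p_e=\omega_h\omega_j(\tau_h-\tau_j)(\xi-\zeta)^2$$
is positive, and scale $\omega$ so that $\sum p_e=1$. Put $f_e(x)=(1+\xi x)/(1+\zeta x)$.

Split the items into two groups of size at least 14, labelled by general small reals $x$ and $y$ respectively. Item $x$ has score $f_e(x)$ in both mixtures. Item $y$ has score $\frac{1-\tau_h}{\tau_hf_e(y)}$ in the first mixture and $\frac{1-\tau_j}{\tau_jf_e(y)}$ in the second.

**Equal probabilities.** Within each group the two mixtures agree. Put $H_h=1+s_h(x+y)+w_hxy$. In component $e$ of the first mixture, $x$ beats $y$ with probability
$$\frac{\tau_h(1+\xi x)(1+\xi y)}{H_h}=\tau_h+\frac{\tau_h(1-\tau_h)}{\tau_h-\tau_j}\cdot\frac{H_h-H_j}{H_h}.$$
We have $w_h-s_h^2=\tau_h(1-\tau_h)(\xi-\zeta)^2$ and $s_h-s_j=(\tau_h-\tau_j)(\xi-\zeta)$. So component $e$ contributes
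$$\omega_h\omega_j\left((s_h-s_j)^2+(w_h-s_h^2)\frac{H_h-H_j}{H_h}+(w_j-s_j^2)\frac{H_j-H_h}{H_j}\right)$$
to the difference between the mixtures. The sum over $e$ vanishes, because $\sum_j\omega_j(H_h-H_j)=0$ for each $h$ and $\sum_{h<j}\omega_h\omega_j(s_h-s_j)^2=0$.

The six pairs $\{\xi,\zeta\}$ are distinct, so no two $f_e$ are similar. For general labels there are therefore no ties, and no proportional or reciprocal components. An equivalence fixing the first group must be the identity, so the two mixtures are inequivalent.

**No single item can move.** Suppose the item labelled $x_0$ could take scores $(z_e)$ instead. The rational function
$$\sum_ep_e\big(K(f_e(x),f_e(x_0))-K(f_e(x),z_e)\big)$$
has degree at most 12 and at least 13 zeros, so it vanishes identically.

The six Möbius involutions that send $f_e$ to $-f_e$ are distinct, and so are the six polynomials $p_ef_e/f_e'$. For general $x_0$, the terms $K(f_e(x),f_e(x_0))$ therefore have six distinct finite poles, and at each pole the six polynomials take distinct values.

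These poles must be cancelled one for one by the terms $K(f_e(x),z_e)$. The residue of $p_eK(f_e(x),z)$ at its pole is $2p_ef_e/f_e'$, so each pole is cancelled by the term with the same index $e$. Hence $z_e=f_e(x_0)$ for all $e$. After inverting and rescaling the scores, the same argument applies to the second group. ∎
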